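# Exact rates and a consistency threshold for regularised Laplace inversion in a pure-jump Lévy risk model

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Guo & You estimate the survival probability of a Lévy risk model from $n$ low-frequency increments by regularised Laplace inversion, and bound the integrated squared error by $O_P(1/\log n)$. We determine how far this result can be improved when the claims form a driftless subordinator with finite variance and the safety loading is positive. Let $\beta$ be the upper index of polynomial decay of the Laplace transform of one increment. With their regularisation parameter and $\beta<6$, the error multiplied by $(\log n)^3$ converges to an explicit constant, and the exponent 3 cannot be raised in general. For every Lévy measure with $\beta>6$, the error is unbounded in probability. For gamma processes with $\beta\ge6$ it is a random power of $n$, and for inverse Gaussian processes it grows like $n^{1/2+o(1)}$. A much smaller parameter gives the rate $(\log\log n)^{-3}$ in every model, and we exhibit models in which no parameter in $[1,n]$ gives a better rate, even if it is chosen with knowledge of the truth. All lower bounds concern this family of estimators.

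## Keywords

Survival probability; Regularised Laplace inversion; Lower bound; Zeros of the empirical Laplace transform; Lévy process

## JEL classification

G22; C14

## 1. Introduction

Consider an insurer with initial capital $u\ge0$, premium rate $c>0$ and surplus

$$X_t=u+ct-J_t,\qquad t\ge0. \tag{1.1}$$

The claims $J$ form a subordinator with Laplace exponent $\psi(s)=\int_0^\infty(1-e^{-sx})\nu(dx)$. We assume throughout that

$$0<\mu=\int_0^\infty x\,\nu(dx)<c,\qquad \int_0^\infty x^2\nu(dx)<\infty, \tag{1.2}$$

and put $\rho=\mu/c$. The survival probability $\Phi(u)=\mathbf P(\inf_tX_t\ge0)$ is to be estimated from $n$ increments of $J$ over periods of fixed length $h$.

Mnatsakanov *et al.* (2008) and Shimizu (2012) estimate ruin-related functions by applying the regularised inverse of Chauveau *et al.* (1994) to an estimated Laplace transform. Cai *et al.* (2018) carry the method over to low-frequency observations of (1.1), motivated by models with infinitely many small claims. Under a growth condition on $\Phi'$, their Theorem 3.3 bounds the integrated squared error (ISE) by $O_P(1/\log n)$. Other methods use complex arguments of the transform. Zhang & Yang (2014) study Fourier inversion at low frequency, and den Boer & Mandjes (2017) obtain a pointwise error $O(n^{-1/2}\log n)$ for sufficiently smooth compound Poisson models. For regularised inversion of ruin probabilities, the results we know are upper bounds only.

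We ask whether the rate in Cai *et al.* (2018) can be improved, whether their condition can be relaxed, and whether a different regularisation parameter helps. The rate improves to $(\log n)^{-3}$, and to no higher power of the logarithm. The condition can be relaxed to $\beta<6$, where $\beta$ is the small-jump index in (3.1), but every model with $\beta>6$ makes their estimator inconsistent. Over all models satisfying (1.2), the best rate available from parameters in $[1,n]$ is $(\log\log n)^{-3}$.

The failure is caused by complex zeros of the empirical Laplace transform, although the estimator evaluates that transform only on the real axis. Sums of random exponentials and their zeros have been studied as partition functions of the random energy model; see Derrida (1991), Ben Arous *et al.* (2005) and Kabluchko & Klimovsky (2014). We borrow tilting and truncation arguments from that literature. Our main step, Lemma A.3, converts one zero into a lower bound for the ISE. It excludes cancellation between zeros by an elementary form of the power sum method of Turán (1984).

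Section 2 recalls the estimator, and section 3 states the results. Examples follow in section 4 and conclusions in section 5. The Appendix contains the proofs.

## 2. Construction of the Estimator

### 2.1. Preliminaries: general notation

- $A\lesssim A'$ means $A\le CA'$, with $C$ independent of $n$ and $m$. We write $A\asymp A'$ if both $A\lesssim A'$ and $A'\lesssim A$. The symbol $c_1$ denotes a positive constant that may change from line to line.
- $\|\cdot\|$ is the $L^2$ norm, and $\langle g,\kappa\rangle=\int_0^\infty g\kappa$, without conjugation.
- $Lg(s)=\int_0^\infty e^{-su}g(u)\,du$ is the Laplace transform. It is symmetric on $L^2(0,\infty)$ and has norm $\sqrt\pi$.
- $Mg(t)=\int_0^\infty g(u)u^{-1/2+it}du$ is the Mellin transform, that is, the Fourier transform of $v\mapsto e^{v/2}g(e^v)$.
- $P_a$ is the orthogonal projection that restricts this transform to $[-a,a]$. We use the same symbol in the variables $u$ and $v=\log u$.

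We shall use the classical identities

$$MLg(t)=\Gamma(\tfrac12+it)\,Mg(-t),\qquad |\Gamma(\tfrac12+it)|^2=\frac{\pi}{\cosh\pi t}. \tag{2.1}$$

### 2.2. Estimator

Let $Y_i=J_{ih}-J_{(i-1)h}$, with order statistics $Y_{(1)}\le\dots\le Y_{(n)}$. Put $\Lambda=h\psi$, $\phi=e^{-\Lambda}$ and

$$\phi_n(s)=\frac1n\sum_{i=1}^ne^{-sY_i},\qquad \Lambda_n=-\log\phi_n,\qquad \rho_n=\frac1{cnh}\sum_{i=1}^nY_i .$$

Fix $\theta>0$ and let $f(u)=e^{-\theta u}\Phi(u)$. The transform $G=Lf$ and its empirical version are

$$G(s)=\frac{1-\rho}{s+\theta-\Lambda(s+\theta)/(ch)},\qquad G_n(s)=\frac{1-\rho_n}{s+\theta-\Lambda_n(s+\theta)/(ch)}.$$

For $m\ge1$, let $a=a_m=\pi^{-1}\cosh^{-1}(\pi m)$, so that $e^{\pi a}\asymp m$. The regularised inverse is

$$L_m^{-1}g(u)=\frac1{\pi^2}\int_0^\infty\Big(\int_0^a\cosh(\pi x)\cos(x\log y)\,dx\Big)y^{-1/2}Lg(uy)\,dy .$$

Its Mellin transform is $\pi^{-1}\cosh(\pi t)\,MLg(t)1_{\{|t|\le a\}}$. Hence (2.1) gives

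$$LL_m^{-1}=L_m^{-1}L=P_a,\qquad \|L_m^{-1}g\|^2=\frac1{2\pi^2}\int_{-a}^a|Mg(t)|^2\cosh(\pi t)\,dt\le m\|g\|^2. \tag{2.2}$$

The estimator and its ISE are

$$\tilde\Phi_m(u)=e^{\theta u}L_m^{-1}G_n(u),\qquad R_n(m)=\int_0^B\big(\tilde\Phi_m(u)-\Phi(u)\big)^2du .$$

Here $B>0$ is fixed, and to simplify one constant we assume $\nu(\{B\})=0$. The definition on the event $\{\rho_n\ge1\}$, whose probability tends to zero, does not matter. Cai *et al.* (2018) take $m=\sqrt{n/\log n}$.

## 3. Asymptotic Properties of the Estimator

The results involve two characteristics of the model:

$$\beta=\limsup_{s\to\infty}\frac{h\psi(s)}{\log s}\in[0,\infty],\qquad K=\frac{\pi^2(1-\rho)^2}{3c^2}\sum_{0<x<B}x^3\nu(\{x\})^2<\infty. \tag{3.1}$$

The index $\beta$ is zero for compound Poisson processes. It is the shape parameter of $J_h$ for gamma processes, and it is infinite for inverse Gaussian processes. We begin with deterministic parameters satisfying

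$$m(n)=n^{\gamma+o(1)},\qquad 0<\gamma<1. \tag{3.2}$$

The choice of Cai *et al.* (2018) has $\gamma=1/2$, so its threshold in the next theorem is $\beta=6$.

**Theorem 3.1** Assume (1.2) and (3.2).

(i) If $\gamma\beta<3$, then $(\log m(n))^3R_n(m(n))\xrightarrow{P}K$.

(ii) If $\gamma\beta>3$, then for every $\varepsilon>0$ we have $R_n(m(n))=O_P(n^{\gamma-3/\beta+\varepsilon})$ and

$$\limsup_{n\to\infty}\mathbf P\big(R_n(m(n))\ge n^{\gamma-3/\beta-\varepsilon}\big)>0,$$

where $3/\infty=0$. In particular, the ISE is not bounded in probability.

The constant $K$ vanishes when $\nu$ has no atoms, but the exponent 3 remains optimal in that class.

**Proposition 3.2** Assume (1.2) and (3.2). Let $\nu$ be finite, with a continuous tail $x\mapsto\nu(x,\infty)$ that is not Hölder continuous of any order in any neighbourhood of some $x_0\in(0,B)$. Then $\Phi'$ is bounded and continuous, but $R_n(m(n))$ is not $O_P((\log n)^{-3-\delta})$ for any $\delta>0$.

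A Lévy density equal to $|x-x_0|^{-1}\log^{-2}|x-x_0|$ near $x_0$ gives such a tail.

For gamma processes we can settle the boundary case and find the limit law of the exponent. Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process, and define

$$\mathcal Z(\xi)=\sum_{k\ge1}\exp(-\xi T_k^{1/\beta}),\qquad \Theta=\inf\{|\arg\xi|:\ \operatorname{Re}\xi>0,\ \mathcal Z(\xi)=0\}.$$

**Theorem 3.3** Let $\nu(dx)=(\beta/h)x^{-1}e^{-\lambda x}dx$. Assume (1.2), (3.2) and $\gamma\beta\ge3$. Then

$$\frac{\log R_n(m(n))}{\log n}\xrightarrow{D}\gamma\Big(1-\frac{2\Theta}\pi\Big)-\frac3\beta .$$

Moreover, $0<\Theta<\pi/2$ almost surely, and $\mathbf P(\Theta<\varepsilon)>0$ for every $\varepsilon>0$. The limit is therefore not a constant.

The last theorem shows what a different parameter can achieve. The infima are taken sample by sample, so they cover data-driven choices.

**Theorem 3.4** Assume (1.2).

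(i) For every $\nu$, $(\log\log n)^3R_n(\sqrt{\log n})\xrightarrow{P}8K$.

(ii) Let $\nu(dx)=Ax^{-1-\alpha}e^{-\lambda x}dx+\nu_0(dx)$, where $A,\lambda>0$, $0<\alpha<1$, and $\nu_0$ is a finite measure, possibly zero. Put $\sigma_0=3/\alpha-2$. Then

$$\frac{\log R_n(m(n))}{\log n}\xrightarrow{P}\gamma\qquad\text{under (3.2)}, \tag{3.3}$$

$$\inf_{(\log n)^\sigma\le m\le n}R_n(m)\xrightarrow{P}\infty\qquad\text{for every }\sigma>\sigma_0, \tag{3.4}$$

$$(\log\log n)^3\inf_{1\le m\le n}R_n(m)\xrightarrow{P}K/\sigma_0^3 . \tag{3.5}$$

**Remark 3.5** Cai *et al.* (2018) assume that $|\Phi'(u)|\le k(p+u^q)$ for an integer $q$. By (A.4) below, $\Phi'(u)\ge(1-\rho)\nu(u,\infty)/c$. If $q\ge0$, as the term "polynomial growth" suggests, their assumption therefore forces $\nu$ to be finite. Their theorem is then correct and is sharpened by Theorem 3.1(i). If $q=-1$ is allowed, every atomless $\nu$ qualifies (see the proof of Lemma A.1), and our results give counterexamples. The step that does not extend is their (A.13), which integrates over $s$ a central limit theorem proved for fixed $s$.

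## 4. Examples

The following examples are direct consequences of section 3. Unless stated otherwise, $m=\sqrt{n/\log n}$.

*Claims of fixed size.* Let $c=10$, let claims of size $1/2$ arrive at rate 10, and let $B>1/2$. Then $K=\pi^2/96$, so $(\log n)^3R_n\xrightarrow{P}\pi^2/12$.

*Gamma claims.* Let $c=10$ and $\nu(dx)=10x^{-1}e^{-2x}dx$, so that $\beta=10h$. By Theorems 3.1 and 3.3, the estimator is consistent if and only if $h\le0.6$. For longer sampling periods, the ISE exceeds a positive power of $n$ with probability bounded away from zero.

*Inverse Gaussian claims.* This is Theorem 3.4(ii) with $\alpha=1/2$ and $\nu_0=0$. For every $h>0$ the ISE is $n^{1/2+o_P(1)}$, and even $m=(\log n)^5$ makes it diverge. If claims of a fixed size below $B$ are added, keeping $\mu<c$, then $K>0$. The best $m\in[1,n]$ then has ISE asymptotic to $K/(4\log\log n)^3$.

## 5. Conclusions

Two effects limit regularised Laplace inversion in this model. Corners of the survival probability produce a squared bias of order $(\log m)^{-3}$. Small claims produce zeros of $\phi_n$ at small angles to the real axis, and these restrict the admissible size of $m$. Together they give the rates $(\log n)^{-3}$ and $(\log\log n)^{-3}$ and the threshold $\gamma\beta=3$. We have settled the boundary case only for gamma processes, and we make no claim about $m>n$ or about other estimators.

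## Appendix

Since $\rho_n-\rho=O_P(n^{-1/2})$, we may work on the event $\rho_n\le(1+\rho)/2$. Write $z=s+\theta$, and let $\Delta$ and $\Delta_n$ be the denominators of $G$ and $G_n$. For $s>0$, concavity gives $(1-\rho)z\le\Delta\le z$ and $(1-\rho_n)z\le\Delta_n\le z$. Thus $\|G_n\|\lesssim1$. We also have

$$D_n:=G_n-G=\frac{\rho-\rho_n}{\Delta_n}+\frac{(1-\rho)(\Lambda_n(z)-\Lambda(z))}{ch\,\Delta_n\Delta}. \tag{A.1}$$

Let $\mathcal B(m)=\int_0^Be^{2\theta u}(f-P_af)^2du$. By (2.2),

$$\big|\sqrt{R_n(m)}-\sqrt{\mathcal B(m)}\big|\lesssim\|L_m^{-1}D_n\|\le\sqrt m\,\|D_n\|. \tag{A.2}$$

The divergence results rest on the following inequality, valid for $\kappa\in L^2(0,\infty)$ and $s_0>0$:

$$|\langle P_aG_n-G,\kappa\rangle|\lesssim\sqrt{R_n(m)}\,\|L\kappa\|+\sqrt m\,\big(\|\kappa1_{(0,s_0)}\|+e^{-Bs_0}\|\kappa\|\big). \tag{A.3}$$

To prove it, write the pairing as $\langle L_m^{-1}G_n-f,L\kappa\rangle$ and split the integral at $B$. On $(B,\infty)$, use $\|L_m^{-1}G_n-f\|\lesssim\sqrt m$ and $L[\kappa1_{(s_0,\infty)}](u)=e^{-s_0u}L[\kappa(s_0+\cdot)](u)$.

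We first treat the bias. The link between atoms of $\nu$ and corners of renewal-type functions is known; compare Döring & Savov (2011).

**Lemma A.1** (a) $(\log m)^3\mathcal B(m)\to K$ as $m\to\infty$.

(b) For each $K'<K$ there is $\epsilon>0$ such that, for all large $m$, every real $g=P_ag$ with $\|g\|\le m^\epsilon$ satisfies $\int_0^Be^{2\theta u}(g-f)^2du\ge K'(\log m)^{-3}$.

**Proof:** Let $r(x)=\nu(x,\infty)/c$ for $x>0$, so that $\int r=\rho$. The Pollaczek–Khinchin formula (Huzak *et al.*, 2004) states that $\Phi(0)=1-\rho$ and that $\Phi$ has the density

$$\Phi'=(1-\rho)\sum_{k\ge1}r^{*k}. \tag{A.4}$$

The function $r_1(x)=xr(x)$ has bounded variation, because $dr_1=r\,dx-x\nu(dx)/c$. Since $u\,r^{*k}(u)=k\,(r_1*r^{*(k-1)})(u)$,

$$u\Phi'(u)=(1-\rho)\Big(r_1+r_1*\sum_{k\ge2}k\,r^{*(k-1)}\Big)(u).$$

The convolution is absolutely continuous with integrable derivative. Hence $u\Phi'(u)$ has bounded variation and the same jumps as $(1-\rho)r_1$.

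Put $F(v)=e^{v/2}f(e^v)$. It follows that $F,F'\in L^1(\mathbb R)$ and that $F''$ is a finite signed measure. Its atom at $\log x$ is

$$j_x=-(1-\rho)c^{-1}x^{3/2}e^{-\theta x}\nu(\{x\}).$$

(a) We have $F-P_aF=k_a*F''$, where $k_a(v)=a^{-1}k_1(av)$ and $k_1$ has Fourier transform $-t^{-2}1_{\{|t|>1\}}$. Thus $\|k_a\|^2=1/(3\pi a^3)$.

By Wiener's theorem, the Fourier transform of a finite continuous measure has mean square zero. The continuous part of $F''$ therefore contributes $o(a^{-3/2})$ in norm. Atoms of total variation $\delta$ contribute $O(\delta a^{-3/2})$, so it suffices to consider finitely many atoms. The corresponding translates of $k_a/\|k_a\|$ concentrate in $L^2$ at distinct points. Therefore

$$a^3\mathcal B(m)\to\frac1{3\pi}\sum_{x<B}e^{2\theta x}j_x^2 .$$

This proves (a), since $\pi a\sim\log m$.

(b) We may assume $K'>0$, and we work in the variable $v$. Choose $\delta>0$ and $\chi\in C_c^\infty(-\infty,\log B)$ with $0\le\chi(v)\le e^{\theta e^v}$ and

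$$K'':=\frac{\pi^2}{3(1+\delta)^3}\sum_x\chi(\log x)^2j_x^2>K'.$$

Let $\chi_a$ be the convolution of $\chi$ with the $\mathcal N(0,1/a)$ density. Then $\chi_a\to\chi$ uniformly, together with two derivatives. Both $\sup_{v\ge\log B}\chi_a(v)$ and the $L^1$ norm of its Fourier transform outside $[-\delta a,\delta a]$ are $O(e^{-c_1a})$. Denote the integral in (b) by $I$. Then

$$\|(1-P_{(1+\delta)a})(\chi_aF)\|\le\|\chi_a(g-F)\|+Ce^{-c_1a}\|g\|\le(1+o(1))\sqrt I+Ce^{-c_1a}(1+\|g\|).$$

Also $(\chi_aF)''\to(\chi F)''$ in total variation. By the argument for (a), the square of the left side is $(K''+o(1))(\log m)^{-3}$. Any $\epsilon<c_1/\pi$ now works. ∎

**Lemma A.2** If $S=S_n\ge\theta$ and $n\phi(S)\to\infty$, then

$$\|D_n\|^2=O_P\Big(\frac1n+\frac{(\log n)^2}{S^3}+\frac{(\log n)^2}n\int_\theta^S\frac{ds}{s^4\phi(s)}\Big).$$

**Proof:** The ratio $w_n=\phi_n/\phi$ satisfies $\mathbf E(w_n(s)-1)^2\le1/(n\phi(s))$. With probability tending to one, both $\Lambda_n(S)$ and $\Lambda(S)$ are therefore at most $\log n$.

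On that event $|\log w_n|\le\log n$ on $[0,S]$, and hence $|\Lambda_n-\Lambda|\le2|w_n-1|\log n$ there. For $s\ge S$, concavity gives $|\Lambda_n(s)-\Lambda(s)|\le(s/S)\log n$. Insert these bounds in (A.1) and apply Markov's inequality. ∎

The next lemma is deterministic.

**Lemma A.3** Along a sequence of sample sizes $n\to\infty$, consider samples with $\rho_n\le(1+\rho)/2$ and real numbers $m\in[1,n]$, $S$, $b$ and $\tau>0$ depending on $n$. Suppose that either $\tau\equiv1$ or $\tau\to0$, and that

$$b\to0,\qquad \frac S{\log n}\to\infty,\qquad \log S=O(\log m),\qquad \frac{\tau\log m}{\log\log n}\to\infty. \tag{A.5}$$

Suppose also that

$$Z_n(\zeta)=\sum_{i=1}^n\exp\{-(\theta+Se^{\tau\zeta})(Y_i-b)\}$$

converges locally uniformly to a function $Z$, in $|\operatorname{Im}\zeta|<\pi/2$ if $\tau\equiv1$ and in $\mathbb C$ otherwise. Let $Z$ have no real zero, and let it have a zero $\zeta_0$ with $y_0=\operatorname{Im}\zeta_0>0$. Put $\omega=\lim\tau y_0$. Then, for every $\varepsilon\in(0,1)$ and all large $n$,

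$$\sqrt{R_n(m)}+\|f-P_{(1-\varepsilon)a}f\|+m^{-1/2+\varepsilon}\ge S^{-3/2}m^{1/2-\omega/\pi-\varepsilon}. \tag{A.6}$$

**Proof:** Replacing $S$ by $Se^{\tau\operatorname{Re}\zeta_0}$ changes it by a bounded factor, so we may assume $\zeta_0=iy_0$. It suffices to show that every subsequence has a further subsequence along which (A.6) eventually holds. By (A.5), $\tau S\to\infty$ and $1/\tau\le\log n$ eventually. We write $m^{-\infty}$ for a quantity that is $O(m^{-A})$ for every $A$.

*Step 1: test functions.* Choose $y_1>y_0$ such that the line $\operatorname{Im}\zeta=y_1$ lies in the domain of $Z$ and contains no zero. Choose $0<\delta\le\min(\varepsilon/4,e^{-y_0}/10)$ with $(1-\delta)y_1>y_0$, and put

$$q(\zeta)=e^{i\zeta}\frac{\sin\delta\zeta}{\delta\zeta}=\frac1{2\delta}\int_{1-\delta}^{1+\delta}e^{it\zeta}dt .$$

Then $q(iy_0)\ge e^{-y_0}$, and for $\operatorname{Im}\zeta\ge0$,

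$$|q(\zeta)|\le e^{-(1-\delta)\operatorname{Im}\zeta}\min\{1,|\delta\zeta|^{-1}\},\qquad |q'(\zeta)-iq(\zeta)|\le\delta. \tag{A.7}$$

Choose $x_1>e^{y_0}/\delta$ so that $Z$ has no zero on the boundary of $\mathcal R=[-x_1,x_1]+i[0,y_1]$. On the three non-real sides of $\mathcal R$, and on the real axis outside $\mathcal R$, we have $|q|\le q_1$ for some $q_1<e^{-y_0}$.

Let $Z$ have $k_0$ zeros in $\mathcal R$, counted with multiplicity, and let $q_*\ge e^{-y_0}$ be the largest value of $|q|$ at these zeros. By Hurwitz's theorem, $Z_n$ eventually has exactly $k_0$ zeros $\zeta_1,\dots,\zeta_{k_0}$ in $\mathcal R$, and they converge to those of $Z$.

Put

$$\ell=\tfrac15\log\min\Big(\log n,\frac S{\log n}\Big)\to\infty,\qquad p(v)=\Big(\frac{\sin(v/\ell)}{v/\ell}\Big)^{\lceil a\sqrt\ell\,\rceil}.$$

The function $p$ has exponential type $o(a)$, is bounded by 1 on $\mathbb R$, and satisfies $\int_{|v|>3\ell}p^2=m^{-\infty}$. Near $\mathcal R$, the function $\log p(\tau\zeta)$ and its derivative are $O(a\tau^2\ell^{-3/2})=o(a\tau)$.

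Fix an integer $N>k_0/\delta$. For the $k_0$ integers $j$ with $N-k_0<j\le N$, define

$$d=\Big\lfloor\frac{(1-2\delta)a\tau}N\Big\rfloor,\qquad Q(\zeta)=q(\zeta)^dp(\tau\zeta),\qquad \kappa_j(s)=s^{-1/2}Q\big(\tau^{-1}\log(s/S)\big)^j .$$

Then $\|\kappa_j\|\lesssim1$, and for large $n$ the transform $M\kappa_j$ is supported in $(1-4\delta)a\le|t|\le a$.

*Step 2: an upper bound for the pairing.* By (2.1), $\|L\kappa_j\|\lesssim m^{-1/2+2\delta}$. The support property also gives

$$\langle P_aG_n,\kappa_j\rangle=\langle G_n,\kappa_j\rangle,\qquad \langle G,\kappa_j\rangle=\langle f-P_{(1-\varepsilon)a}f,L\kappa_j\rangle .$$

Define

$$G_n^0(s)=\frac{1-\rho_n}{(s+\theta)(1-Y_{(1)}/(ch))},\qquad I_j=\langle G_n-G_n^0,\kappa_j\rangle .$$

Since $|MG_n^0(t)|\lesssim1/\cosh\pi t$, we have $|\langle G_n^0,\kappa_j\rangle|\lesssim m^{-1+4\delta}$. Apply (A.3) with $s_0=Se^{-3\ell}$. As $s_0/\log n\to\infty$ and $m\le n$, we obtain

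$$|I_j|\lesssim m^{-1/2+2\delta}\Big(\sqrt{R_n(m)}+\|f-P_{(1-\varepsilon)a}f\|+m^{-1/2+2\delta}\Big)+m^{-\infty}. \tag{A.8}$$

*Step 3: moving the contour.* With $s=Se^{\tau\zeta}$,

$$I_j=\tau\int_{\mathbb R}s^{1/2}(G_n-G_n^0)(s)\,Q(\zeta)^j\,d\zeta .$$

Let $Q_*=\max_k|Q(\zeta_k)|=(q_*+o(1))^d$ and $E_j=\tau d^{-1}S^{-3/2}Q_*^j$. Since $\tau/d\asymp1/a$ and $dj\le a\tau$,

$$E_j\ge S^{-3/2}m^{-\omega/\pi-o(1)}. \tag{A.9}$$

By (A.5), $d/\log\log n\to\infty$ and $S$ is bounded by a power of $m$. Hence both $m^{-\infty}$ and $(\log n)^2S^{-3/2}(q_1+o(1))^{dj}$ are $o(E_j)$.

For real $z>0$,

$$0\le\Lambda_n(z)-zY_{(1)}\le\log n, \tag{A.10}$$

so $|G_n-G_n^0|\lesssim s^{-2}\log n$. The range $x_1\le|\zeta|\le3\ell/\tau$ therefore contributes at most $C\ell e^{9\ell/2}S^{-3/2}q_1^{dj}\log n=o(E_j)$. The range $|\zeta|>3\ell/\tau$ contributes $m^{-\infty}$, by the Cauchy–Schwarz inequality.

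For the remaining segment, cut $\mathcal R$ vertically from each $\zeta_k$ to the top side. Continue $\Lambda_n(z)=\log n+bz-\log Z_n(\zeta)$ from the real segment to the slit rectangle. There

$$\log Z_n(\zeta)=\sum_k\log(\zeta-\zeta_k)+O(1),$$

and the imaginary part is bounded. At distance at least $1/n$ from all the zeros, it follows that $\Delta_n=(1+o(1))s$ uniformly. Within distance $1/n$ of a zero,

$$|\Delta_n|\ge\operatorname{Im}\Delta_n=(1+o(1))\operatorname{Im}s+O(1)\gtrsim\tau S .$$

So $G_n$ is analytic and bounded in the slit rectangle. We may replace the segment by the other three sides and the banks of the slits.

At $\zeta=0$, (A.10) shows that $|b-Y_{(1)}|S\lesssim\log n$. Hence $|\Lambda_n(z)-zY_{(1)}|\lesssim\log n$ on the three sides, and they contribute $o(E_j)$.

Across a slit, $\log Z_n$ jumps by $2\pi i$ for each zero lying directly below. Denoting the two boundary values of $\Delta_n$ by $\Delta_n^\pm$, we get

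$$I_j=\frac{2\pi\tau(1-\rho_n)}{ch}\sum_{k=1}^{k_0}\int_0^{y_1-\operatorname{Im}\zeta_k}\frac{s^{1/2}Q^j}{\Delta_n^+\Delta_n^-}(\zeta_k+iy)\,dy+o(E_j). \tag{A.11}$$

This formula also holds for multiple zeros and overlapping slits.

*Step 4: the zeros do not cancel.* By (A.7), $\partial_y\log|q(\zeta+iy)|\le-1/2$ wherever $|q|\ge2\delta$. Consequently, for large $n$,

$$|Q(\zeta_k+iy)|\le|Q(\zeta_k)|e^{-dy/3}+(3\delta)^d,\qquad\text{where }3\delta<q_*.$$

The points within $1/n$ of a zero contribute $O(E_jd\tau^{-2}/n)=o(E_j)$ to (A.11). Let $\mathcal I$ be the set of $k$ with $|q(\zeta_k)|\to q_*$. The other indices also contribute $o(E_j)$.

Pass to a subsequence along which $Q(\zeta_k)/Q_*\to v_k$ for all $k\in\mathcal I$. Then $\max_k|v_k|=1$. The substitution $y=x/d$ and dominated convergence give

$$I_j=\frac{2\pi(1-\rho_n)}{ch\,j}E_j\Big(\sum_{k\in\mathcal I}C_kv_k^j+o(1)\Big),\qquad C_k=\lim e^{-3\tau\zeta_k/2}\,\frac{iq(\zeta_k)}{q'(\zeta_k)}\ne0 .$$

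The first factor of $C_k$ has argument in $[-3\pi/4,0]$. By (A.7), the second has argument at most $\arcsin(1/10)$ in absolute value. All the $C_k$ thus lie in one open half-plane bounded by a line through the origin, so no non-empty subsum vanishes.

Group equal non-zero values of $v_k$. The Vandermonde determinant shows that $\sum_kC_kv_k^j$ cannot vanish for $k_0$ consecutive values of $j$. Hence $|I_j|\gtrsim E_j$ for some $j$. Together with (A.8) and (A.9), this proves (A.6). ∎

To find zeros, we introduce

$$V(s)=-s^2\Lambda''(s),\qquad H(s)=\Lambda(s)-s\Lambda'(s)=\int_0^sV(t)\frac{dt}t .$$

Since $V(s)/s^2$ decreases, $V\le2H$. Consider a sequence of pairs $(n,S)$, both tending to infinity, such that for some fixed $p>0$

$$\log n=H(S)+o(1),\qquad V(s)\le(S/s)^pV(S)\quad(0<s\le S). \tag{A.12}$$

Put

$$b=\Lambda'(S),\qquad U_i=S(Y_i-b),\qquad W_n(\xi)=\sum_{i=1}^ne^{-\xi U_i}.$$

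Then $Z_n(\zeta)=W_n(\theta/S+e^{\tau\zeta})$. As $J$ has no drift, $b\to0$ and $S/\log n\to\infty$.

Let $P^*$ be the law of $U_1$ after tilting by $e^{-SY_1}/\phi(S)$. It has mean zero and variance $V(S)$, and

$$n\mathbf P(U_1\in dx)=(1+o(1))e^xP^*(dx), \tag{A.13}$$

$$\log\int e^{-tx}P^*(dx)=V(S)\int_0^t(t-v)\,\frac{\Lambda''(S+Sv)}{\Lambda''(S)}\,dv,\qquad t>-1. \tag{A.14}$$

The ratio in (A.14) is convex and decreasing in $v$, and is at most $(1+v)^{-p-2}$ for $v\le0$. It therefore tends to 1 as $v\to0$, uniformly along the sequence.

**Lemma A.4** Assume (A.12).

(a) Let $V(S)\to\infty$ and $\tau=V(S)^{-1/2}$. Then $\mathbf P(Y_{(1)}>b)\to1$. Both $W_n(1+\tau\zeta)$ and $Z_n(\zeta)$ converge in probability, locally uniformly in $\mathbb C$, to

$$Z(\zeta)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-\zeta x-x^2/2}dx .$$

This function has zeros in the upper half-plane and none on the real axis.

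(b) Let $V(S)\asymp1$ and $\varepsilon>0$. There is a compact family $\mathcal F$ of analytic functions on $\operatorname{Re}\xi>0$ with $\limsup\mathbf P(W_n\in\mathcal F)>0$. Each member of $\mathcal F$ is positive on $(0,\infty)$ and has a zero with argument in $(0,\varepsilon]$.

**Proof:** (a) By (A.14), the moment generating function of $\tau x$ under $P^*$ converges everywhere to that of $\mathcal N(0,1)$. We can therefore let $A\to\infty$ so slowly that $\tau A\to0$ and $e^AP^*([-A,A])\to0$. By (A.13), the expected number of $U_i\le A$ is $O(e^{-A}+e^AP^*([-A,A]))$, which tends to zero.

For real $\zeta$, the sum $\sum_ie^{-(1+\tau\zeta)U_i}1_{\{U_i>A\}}$ has mean

$$(1+o(1))\int_{x>A}e^{-\tau\zeta x}P^*(dx)\to Z(\zeta).$$

Its variance is at most $(1+o(1))e^{-A}\int e^{-2\tau\zeta x}P^*(dx)\to0$. On a vertical strip, $|W_n|$ is bounded by the sum of its values at the two real end points. Vitali's theorem, applied along almost surely convergent subsequences, gives local uniform convergence. The statement for $Z_n$ follows because $\tau S\to\infty$.

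The limit is entire of order at most 2 and positive on $\mathbb R$. If it had no zeros, it would be the exponential of a polynomial, which contradicts $Z(\zeta)\sim(\sqrt{2\pi}\,\zeta)^{-1}$ as $\zeta\to+\infty$. Its zeros come in conjugate pairs.

(b) By (A.14), the laws $P^*$ have bounded exponential moments near zero. Along a subsequence they converge weakly to a law with positive variance. Take $x_1<x_2$ in its support and let $d=x_2-x_1$.

For a large integer $k$, the function $1+ke^{-d\xi}$ vanishes at $(\log k+i\pi)/d$. Let $\mathcal D$ be the closed disc of radius $1/d$ about this point. The function has modulus at least $1/4$ on $\partial\mathcal D$, and for large $k$ all points of $\mathcal D$ have argument in $(0,\varepsilon]$.

For $0<\eta<d/2$, consider the event that exactly one $U_i$ lies in $(x_1-\eta,x_1+\eta)$, exactly $k$ lie in $(x_2-\eta,x_2+\eta)$, and all the others exceed $x_2+\eta$. By (A.13), the expected counts in the two intervals are bounded away from zero, while the expected count in $(-\infty,x_2+\eta]$ is bounded. The multinomial formula shows that this event has probability bounded away from zero.

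Given the event, the other points contribute at most $\sum e^{-\sigma(U_i-x_1)}$ to $|e^{\xi x_1}W_n(\xi)|$ on $\mathcal D$, where $\sigma=(\log k-1)/d\ge1$. By (A.13), this sum has conditional mean at most $(1+o(1))e^{x_2+1}/k$. Fix $k$ so large that the sum is below $1/10$ with conditional probability at least $1/2$. Then fix $\eta$ so small that the $k+1$ selected terms add up to within $1/10$ of $1+ke^{-d\xi}$ on $\mathcal D$.

By Rouché's theorem, with probability bounded away from zero, $W_n$ has a zero in $\mathcal D$ and satisfies $W_n(\xi)\ge e^{-\xi(x_1+\eta)}$ for $\xi>0$. Both properties are preserved under locally uniform limits. Finally, $\mathbf EW_n(\xi)$ is bounded for each $\xi>0$, by (A.13) and (A.14). So $(W_n)$ is tight by Montel's theorem, and intersecting with a compact set of sufficiently high probability gives $\mathcal F$. ∎

**Proof of Theorem 3.1:** For finite $\beta'>\max(3,\beta)$, Lemma A.2 with $S=n^{1/\beta'}$ gives

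$$\|D_n\|^2=O_P\big((\log n)^2n^{-3/\beta'}\big). \tag{A.15}$$

If $\gamma\beta<3$, we can choose $\beta'$ with $\gamma\beta'<3$. Then (i) follows from (A.2) and Lemma A.1(a). The upper bound in (ii) follows in the same way if $\beta<\infty$, and from $R_n(m)\lesssim m$ if $\beta=\infty$.

For the lower bound, we choose $S$ by an argument of the Pólya peak type. Since $H\le\Lambda$ and $\Lambda(s)=s\int_s^\infty H(t)t^{-2}dt$, we have $\limsup H(s)/\log s=\beta$. Take $3/\gamma<\beta'<\beta''<\beta$, and take $p$ with $(1+2/p)\beta'\le\beta''$.

The function $H(s)-\beta''\log s$ is unbounded above on $[1,\infty)$. Hence there are arbitrarily large $S'$ at which both it and its derivative are non-negative:

$$H(S')\ge\beta''\log S',\qquad V(S')\ge\beta''.$$

Let $S$ maximise $s^pV(s)$ on $[0,S']$. Then $S\to\infty$ as $S'\to\infty$, $V(S)\ge\beta''$, and

$$H(S')\le H(S)+V(S)/p\le(1+2/p)H(S).$$

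With $n=\lceil e^{H(S)}\rceil$, condition (A.12) holds and $S\le n^{1/\beta'}$.

Along a subsequence, one of the two cases of Lemma A.4 applies. In case (a), $\tau\gtrsim(\log n)^{-1/2}$, so (A.5) holds. We apply Lemma A.3 with $\omega=0$ along a subsequence on which $Z_n$ and $\rho_n$ converge almost surely. In case (b) we take $\tau=1$. Then (A.6), with $\varepsilon$ in place of $\omega$, eventually holds for all samples with $W_n\in\mathcal F$ and $\rho_n\le(1+\rho)/2$. Otherwise compactness would give a sequence of samples contradicting Lemma A.3.

In both cases, for infinitely many $n$ and with probability bounded away from zero,

$$\sqrt{R_n(m(n))}+C\ge n^{-3/(2\beta')}\,m(n)^{1/2-2\varepsilon}.$$

The right side tends to infinity when $\varepsilon$ is small. Since $\varepsilon$ is arbitrarily small and $\beta'$ is arbitrarily close to $\beta$, this proves (ii). ∎

**Proof of Proposition 3.2:** By (A.4), $\Phi'$ is bounded and $\Phi'=(1-\rho)r+r*\Phi'$. The last term is Lipschitz because $r$ has bounded variation. So $\Phi'$ is continuous, but not Hölder continuous near $x_0$.

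Suppose that $R_n(m(n))=O_P((\log n)^{-3-\delta})$. Here $\beta=0$, so (A.2) and (A.15) give $\mathcal B(m(n))\lesssim a^{-3-\delta}$ with $a=a_{m(n)}$. For $\chi\in C_c^\infty(-\infty,\log B)$, the norm $\|(1-P_{2a})(\chi P_aF)\|$ decreases faster than any power of $a$. Hence

$$\|(1-P_{2a})(\chi F)\|^2\lesssim a^{-3-\delta}.$$

As $a_{m(n)}\sim\gamma\pi^{-1}\log n$, monotonicity extends this bound to all large $a$. Thus $\chi F$ belongs to a Sobolev space of order greater than $3/2$, and its derivative is Hölder continuous. Taking $\chi=1$ near $\log x_0$ gives a contradiction. ∎

**Proof of Theorem 3.3:** Here $\phi(s)=(1+s/\lambda)^{-\beta}$ and $\beta>3$. Put $S=\lambda(n/\Gamma(\beta+1))^{1/\beta}$. Realise the order statistics as $Y_{(k)}=F_Y^{-1}(T_k/T_{n+1})$, where $F_Y$ is the distribution function of $Y_1$. Then, almost surely,

$$SY_{(k)}\to T_k^{1/\beta},\qquad SY_{(k)}\ge(nT_k/T_{n+1})^{1/\beta}.$$

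By dominated convergence, $n\phi_n(S\xi)\to\mathcal Z(\xi)$ locally uniformly in $\operatorname{Re}\xi>0$. We prove convergence in probability under this coupling.

*Zeros in a sector.* Fix $0<\eta<\pi/2$ and let $\Sigma=\{|\arg z|\le\eta\}$. In a slightly wider sector, $w_n=\phi_n/\phi$ satisfies

$$\mathbf E|w_n(z)-1|^2\le\frac{\phi(2\operatorname{Re}z)}{n|\phi(z)|^2}\lesssim\frac{(1+|z|)^\beta}n .$$

The mean value inequality gives

$$\mathbf E\sup_{z\in\Sigma,\ x\le|z|\le2x}|w_n(z)-1|^2\lesssim(x/S)^\beta,\qquad x\ge\theta. \tag{A.16}$$

We divide $\Sigma\cap\{|z|\ge\theta\}$ into three regions.

1. Summing (A.16) dyadically shows that $|w_n-1|\le1/2$ for $|z|\le\epsilon S$, outside an event of probability $O(\epsilon^\beta)$.
2. By dominated convergence, there is a finite random $A\ge1$ such that $\sum_{k\ge2}|e^{-z(Y_{(k)}-Y_{(1)})}|\le1/2$ for $|z|\ge AS$ and large $n$. In this region $w_n$ has no zero and $|\log w_n(z)|\le O_P(1)|z|/S$.
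3. In the remaining region, $w_n(S\xi)\to\xi^\beta\mathcal Z(\xi)/\Gamma(\beta+1)$ uniformly.

Letting $n\to\infty$ in the first two bounds shows that, almost surely, the zeros of $\mathcal Z$ in $\Sigma$ avoid neighbourhoods of 0 and $\infty$. They are therefore finite in number, and $\Theta>0$.

To see that $\Theta<\pi/2$, we use Bohr's classical argument. Put $x_k=T_k^{1/\beta}$. For small $\sigma>0$, no term of $\sum_ke^{-\sigma x_k}$ exceeds the sum of the others. Hence $\sum_k\epsilon_ke^{-\sigma x_k}=0$ for some complex $\epsilon_k$ of modulus one. The $x_k$ are almost surely rationally independent. By Kronecker's theorem, vertical translates of $\mathcal Z$ converge locally uniformly to $\sum_k\epsilon_ke^{-\xi x_k}$. Hurwitz's theorem then gives a zero of $\mathcal Z$. In particular, the infimum defining $\Theta$ is attained.

*Bias.* The function $\Lambda(z)/z=\beta\int_\lambda^\infty\{y(y+z)\}^{-1}dy$ is non-real for non-real $z$. Hence $G$ is analytic and $O((1+|s|)^{-1})$ in every sector $|\arg s|\le\pi-\delta$. Rotating the Mellin integral gives $|MG(t)|\lesssim e^{-(\pi-\delta)|t|}$. By (2.1),

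$$\|f-P_af\|^2\le e^{-(\pi-o(1))a},\qquad a\to\infty. \tag{A.17}$$

*Upper bound.* Work on $\{\Theta>\eta\}$, outside the exceptional event of region 1. For large $n$, $\log w_n$ is analytic in all three regions. Its modulus is at most $2|w_n-1|$ in the first and $O_P(1)|z|/S$ in the other two. By (A.16), $\sup|\log w_n(z)|/|z|\to0$ in probability.

Since $|\Lambda(z)|\le h\mu|z|$, we have $|\Delta|,|\Delta_n|\gtrsim|z|$ for $|\arg s|\le\eta$, outside a further event of probability $o(1)$. So $D_n$ is analytic in this sector and is $O(1/|s|)$ at infinity. From (A.1), (A.16) and $\beta>3$,

$$\int_0^\infty|D_n(xe^{\pm i\eta})|^2dx=O_P(S^{-3}).$$

Rotating the Mellin integral gives $\int|MD_n(t)|^2e^{2\eta|t|}dt=O_P(S^{-3})$. Now (2.2), (A.2) and (A.17) yield

$$R_n(m)=O_P\big(m^{1-2\eta/\pi}S^{-3}\big)+m^{-1+o(1)}.$$

The last term is negligible because $\gamma\beta\ge3$. Letting $\epsilon\to0$, and letting $\eta$ range over a fine finite grid, gives the required upper bound for $\log R_n/\log n$.

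*Lower bound.* Along any subsequence on which $\rho_n\to\rho$ almost surely, apply Lemma A.3 with $\tau=1$, $b=0$, $Z(\zeta)=\mathcal Z(e^\zeta)$ and $\omega=\Theta$. With (A.17), it gives eventually

$$\sqrt{R_n(m)}+2m^{-1/2+\varepsilon}\ge S^{-3/2}m^{1/2-\Theta/\pi-\varepsilon}.$$

Since $\Theta<\pi/2$ and $\gamma\beta\ge3$, the second term on the left is negligible for small $\varepsilon$. This proves the limit law.

Finally, take $\gamma\in(3/\beta,1)$. The limit law and Theorem 3.1(ii) together show that $\mathbf P(\Theta<\varepsilon)>0$ for every $\varepsilon>0$. ∎

**Proof of Theorem 3.4:** (i) For $S=\log n/(2h\mu)$ we have $\phi(S)\ge n^{-1/2}$. Lemma A.2 gives $\|D_n\|^2=O_P(1/\log n)$. Apply (A.2) and Lemma A.1(a).

(ii) With $k=hA\Gamma(1-\alpha)/\alpha$, we have $\Lambda(s)=ks^\alpha+O(1)$. The remainder stays bounded under repeated application of $s\,d/ds$. Thus $H(s)=(1-\alpha)ks^\alpha+O(1)$, and $V(s)\sim\alpha(1-\alpha)ks^\alpha$ is eventually increasing.

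Define $S$ by $H(S)=\log n$. Then $S\asymp(\log n)^{1/\alpha}$, condition (A.12) holds for all large $n$, and Lemma A.4(a) applies with $\tau\asymp(\log n)^{-1/2}$. Lemma A.2, used at the point where $\phi=n^{-1/2}$, gives

$$\|D_n\|^2=O_P(S^{2\alpha-3})=O_P\big((\log n)^{-\sigma_0}\big). \tag{A.18}$$

Fix $\iota$ with $1/2<\iota<\min\{1,1/(2\alpha)\}$.

*Large $m$.* Condition (A.5) holds for every sequence with $(\log n)^\iota\le\log m\le\log n$, and in this range $S=m^{o(1)}$. Since Lemma A.3 is deterministic, it applies to sample-dependent $m$ along almost surely convergent subsequences. So, for each $\varepsilon>0$, with probability tending to one we have $R_n(m)\ge m^{1-\varepsilon}$ throughout this range. As $R_n(m)\lesssim m$, (3.3) follows.

*The shape of $D_n$.* Put $\chi(x)=\{1+\alpha(x-1)-x^\alpha\}1_{\{x>1\}}$. We claim that, uniformly in $x>0$,

$$\Lambda_n(Sx)-\Lambda(Sx)=kS^\alpha\chi(x)+O_P\big((\log n)^{3/4}\big)(1+x). \tag{A.19}$$

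Lemma A.4(a), applied to the function and its derivative at $\zeta=0$, gives

$$\Lambda_n(S)=\Lambda(S)+O_P(1),\qquad S\Lambda_n'(S)=Sb+O_P(\sqrt{\log n}).$$

With probability tending to one, $b\le Y_{(1)}\le\Lambda_n'(s)\le\Lambda_n'(S)$ for all $s\ge S$. Integration proves (A.19) for $x\ge1$.

For $x<1$, let $\delta=(\log n)^{-1/4}$ and $q=1+\delta$. The inequality of von Bahr & Esseen (1965) states that $\mathbf E|\sum\xi_i|^q\le2\sum\mathbf E|\xi_i|^q$ for independent centred variables and $1\le q\le2$. Moreover,

$$q\Lambda(s)-\Lambda(qs)=qs\int_s^{qs}H(t)t^{-2}dt\le\delta H(qs).$$

For $s\le(1-2\delta)S$ it follows that

$$\mathbf E|w_n(s)-1|^q\le8n^{-\delta}\frac{\phi(qs)}{\phi(s)^q}\le8e^{-\delta\{H(S)-H(qs)\}}\le8e^{-c_1\sqrt{\log n}}.$$

Apply a union bound on a grid of $O(\log n)$ points from $0$ to $(1-2\delta)S$, chosen so that $\Lambda$ increases by at most 1 between neighbours. By monotonicity, $|\Lambda_n-\Lambda|=O_P(1)$ uniformly on this interval. On $[(1-2\delta)S,S]$, monotonicity and the bounds at the end points give $O_P(\delta\log n)$. This proves (A.19).

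At $s=Sx$, both $\Delta/s-1$ and $\Delta_n/s-1$ are $O_P(S^{-1}\log n)(1+1/x)$. Also $\chi$ is Lipschitz and $\chi(x)\le x$. So (A.1) gives, uniformly in $x>0$,

$$D_n(Sx)=\frac{(1-\rho)k}{ch}\,\frac{S^{\alpha-2}}{x^2}\Big\{\chi(x)+O_P\big((\log n)^{-c_1}\big)(1+x)\Big\}. \tag{A.20}$$

*Intermediate $m$.* Let $(\log n)^\sigma\le m\le\exp\{(\log n)^\iota\}$ and fix $\sigma'\in(\sigma_0,\sigma)$. Put

$$t_0=\frac{\sigma'}\pi\log\log n,\qquad \kappa(s)=s^{-1/2}(s/S)^{it_0}e^{-s/S-S/s}.$$

By (A.20),

$$\langle D_n,\kappa\rangle=\frac{(1-\rho)k}{ch}S^{\alpha-3/2}\Big\{\int_0^\infty\chi(e^v)e^{-3v/2-2\cosh v}e^{it_0v}dv+O_P\big((\log n)^{-c_1}\big)\Big\}.$$

The amplitude and its first derivative vanish at $v=0$, while its second derivative there is $\alpha(1-\alpha)e^{-2}\ne0$. Integration by parts shows that the integral has modulus of exact order $t_0^{-3}$. Hence, with probability tending to one,

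$$|\langle D_n,\kappa\rangle|\gtrsim S^{\alpha-3/2}t_0^{-3}. \tag{A.21}$$

For each $0<\eta<\pi/2$, a contour shift gives $|M\kappa(t)|\lesssim e^{-\eta|t+t_0|}$. Thus $\|L\kappa\|\lesssim e^{-\eta t_0}$ and $\|\kappa-P_a\kappa\|\lesssim e^{-\eta(a-t_0)}\lesssim(\log n)^{-c_1}$. Now write

$$\langle D_n,\kappa\rangle=\langle P_aG_n-G,\kappa\rangle+\langle f-P_af,L\kappa\rangle+\langle D_n,\kappa-P_a\kappa\rangle .$$

Apply (A.3) with $s_0=\sqrt S$, noting that $\log m=o(\sqrt S)$. Uniformly over the present range of $m$,

$$|\langle D_n,\kappa\rangle|\lesssim\big(1+\sqrt{R_n(m)}\big)e^{-\eta t_0}+\|D_n\|(\log n)^{-c_1}+e^{-c_1\sqrt S}.$$

By (A.18), the last two terms are negligible compared with (A.21). Therefore, with probability tending to one, all such $m$ satisfy

$$1+\sqrt{R_n(m)}\gtrsim(\log n)^{\eta\sigma'/\pi-\sigma_0/2}(\log\log n)^{-3}.$$

For $\eta$ close to $\pi/2$, the right side tends to infinity. Together with the bound for large $m$, this proves (3.4).

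*The best parameter.* For $0<\sigma<\sigma_0$, (A.2), (A.18) and Lemma A.1(a) give

$$(\log\log n)^3R_n\big((\log n)^\sigma\big)\xrightarrow{P}K/\sigma^3 .$$

This proves the upper bound in (3.5), which is all that is needed if $K=0$.

Let $0<K'<K$ and take $\epsilon\in(0,1)$ from Lemma A.1(b). Choose $\sigma>\sigma_0$ with $(1-\epsilon)\sigma<\sigma_0$. By (A.18), with probability tending to one, $m\|D_n\|^2\le m^\epsilon$ for all $m\le(\log n)^\sigma$. Hence $\|L_m^{-1}G_n\|\le\|f\|+m^{\epsilon/2}$ for these $m$. For a sufficiently large constant $m_0$, Lemma A.1(b) gives

$$R_n(m)\ge K'(\sigma\log\log n)^{-3},\qquad m_0\le m\le(\log n)^\sigma .$$

On $[1,m_0]$, $R_n\to\mathcal B$ uniformly in probability. The function $\mathcal B$ is continuous. It is also positive, because $P_af$ is real-analytic while $f$ has a corner in $(0,B)$. The range $(\log n)^\sigma\le m\le n$ is covered by (3.4). Letting $\sigma\downarrow\sigma_0$ and then $K'\uparrow K$ proves (3.5). ∎
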